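# On Skewed Kernel Estimators That Are Probability Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Skewing reduces the bias of a kernel density estimator by combining its values and derivatives at a few shifted points. We ask how accurate such a formula can be if it must turn every smooth density into a density, without renormalization. The kernel is assumed symmetric, smooth and rapidly decreasing. With $N$ points, the highest order of bias that holds uniformly over smooth densities, zeros included, is exactly $2N$, whatever nonlinearity and however many derivatives are used. For compactly supported kernels, $\lceil\beta/2\rceil$ points are necessary and sufficient for the pointwise minimax rate at Hölder smoothness $\beta$. We also find the highest order of continuous, homogeneous formulas based on the three tangent lines of Kim, Park and Kim. It is four, except that it is five for kernels of kurtosis three at one particular spacing.

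## 1. Introduction

Bias reduction in kernel density estimation often produces an estimate that is not a density. Higher-order kernels give negative values, and the nonnegative versions of Terrell and Scott (1980) and Jones and Foster (1993) do not integrate to one.

The same difficulty arises in skewing, which Choi and Hall (1998) developed for regression and Cheng, Choi, Fan and Hall (2000) applied to densities. Kim, Park and Kim, hereafter KPK, average three tangent lines of a kernel estimate; see also Kim, Kim and Park (2003). Their estimator has unit mass and bias $O(h^4)$, but may be negative. They found that exponentiating the tangents makes the required shift depend on the unknown density. The estimator of Cheng et al. is nonnegative, but its mass is not exactly one, and its error is of order $h^2$ at a double zero of the density.

True densities can be obtained in other ways. The corrections of Gajek (1986) and Glad, Hjort and Ushakov (2003) solve a global equation for a normalizing constant. Variable bandwidths (Abramson, 1982), data sharpening (Hall and Minnotte, 2002) and score-based transport (Liang, 2025) are analysed under positivity of the density or control of its logarithmic derivatives. None of these is a formula in finitely many values of the kernel estimate and its derivatives.

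In this paper we ask whether a skewing formula can itself return a density, and at what cost. It can, and the cost is measured by the number of evaluation points: one point can only translate the estimate, while $N$ points give uniform order $2N$ and no more. Our constructions borrow the idea of limiting a conservative flux from Boris and Book (1973), and that of combining a limiter with a positive quadrature rule from Zhang and Shu (2010). The lower bound resembles the order barrier of Godunov (1959), but holds for nonlinear formulas. To our knowledge it is new, as are the exact orders for tangent lines. Section 2 gives the estimators and their properties, and Section 3 gives numerical constants. Proofs are in the Appendix.

## 2. The Proposed Estimators

### 2.1 The Estimator

Let $X_1,\dots,X_n$ be independent with density $f$, and let

$$\hat f(x)=\frac1{nh}\sum_i K\Big(\frac{x-X_i}{h}\Big),$$

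where $0<h\le1$ is nonrandom. Throughout, $K$ is a symmetric probability density with moments $\mu_k$, scaled so that $\mu_2=1$. When a formula uses $m$ derivatives, we assume that $K$ is $C^m$ and that $K,\dots,K^{(m)}$ decay faster than every power.

KPK evaluate at $x$ the tangents to $\hat f$ at $x-lh$, $x$ and $x+lh$, and average them with weights proportional to $\lambda,1,\lambda$. Here $l^2=1+1/(2\lambda)$, so $l>1$. The limit $\lambda=\infty$ uses two tangents and $l=1$.

More generally, an *$N$-point formula* acts on a nonnegative $C^m$ function $u$ by

$$Tu(x)=\Phi\{z(x+l_1h),\dots,z(x+l_Nh)\},\qquad z=(u,hu',\dots,h^mu^{(m)}),\tag{1}$$

where the shifts $l_j$ are distinct and $\Phi$ is a Borel function. We call $T$ *proper* if $\Phi\ge0$ and $\int Tu=1$ for every $C^m$ probability density $u$. The estimator $T\hat f$ is then a density for every sample.

Let $\Sigma(\beta,L)$ be the class of densities with $|f^{(k)}(x)-f^{(k)}(y)|\le L|x-y|^{\beta-k}$, where $k=\lceil\beta\rceil-1$. These densities may vanish. Put

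$$R(T)=\sup_{f\in\Sigma(\beta,L)}\ \sup_x\ E\{T\hat f(x)-f(x)\}^2.$$

A formula with fixed $\Phi$ and fixed shifts has *order $\beta$* if, for every $L$, there is a $C$ such that $R(T)\le C\{h^{2\beta}+(nh)^{-1}\}$ for all $n$ and $h$.

The idea of the construction is to divide the mass $u(y)$ among the points $y-l_jh$. Let $l_j$ and $w_j>0$ be the nodes and weights of the $N$-point Gauss rule for $K$, so that $\sum_jw_jl_j^k=\mu_k$ for $k<2N$. Write $M(s)=\sum_k\mu_ks^k/k!$, as a formal series, and let $Q_j$ be the Taylor polynomial of degree $2N-1$ of $e^{-l_js}/M(s)$. With $D=d/dy$, define the shares

$$S_j(y)=w_jQ_j(hD)u(y).$$

The Gauss property and symmetry give $\sum_jw_jQ_j=1$, so $\sum_jS_j=u$. When $u=\hat f$, the share $S_j(y)$ estimates the nonnegative number $w_jf(y-l_jh)$. We therefore propose

$$Tu(x)=\sum_{j=1}^N\bar S_j(x+l_jh),\qquad \bar S_j=u\,\frac{S_j^+}{\sum_iS_i^+},\tag{2}$$

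where $S^\pm=\max(\pm S,0)$ and $0/0=0$. For $N=2$ the shifts are $\pm1$, as in KPK with $\lambda=\infty$, and the shares are $\frac12(u\mp hu'\pm\frac13h^3u''')$.

**Theorem 2.1 (Risk of the estimator).** *Let $K$ be $C^{2N-1}$. Formula (2) is proper. For all $\beta,L>0$ it satisfies*

$$R(T)\le C\{h^{2b}+(nh)^{-1}\},\qquad b=\min(\beta,2N),$$

*where $C$ depends only on $K,N,\beta,L$.*

### 2.2 The Limit of Bias Reduction

A general proper formula need not be built from shares. Nevertheless, it behaves as though mass could move only along its shifts.

**Lemma 2.1 (Transport).** *Let $T$ be proper, and let $u\ge0$ be $C^m$ with $\int u\le1$. For every bounded interval $I$,*

$$\int_Iu\le\sum_j\int_{I-l_jh}Tu,\qquad \int_ITu\le\sum_j\int_{I+l_jh}u.\tag{3}$$

Suppose that $f$ has a trough touching zero at each of the $N$ points $-l_jh$. The mass that smoothing places near the origin must then end up in those troughs, where it does not belong. This gives the main result.

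**Theorem 2.2 (Lower bound).** *Fix $K,N,\beta,L$. There is a $c>0$ such that the following hold for all $n$, all $h\le1$ and every proper $N$-point formula. The function $\Phi$, the number $m$ and the shifts may depend on $n$ and $h$.*

*(a) $\displaystyle\sup_{f\in\Sigma(\beta,L)}\sup_x\{ET\hat f(x)-f(x)\}\ge ch^{2N}$.*

*(b) If $K$ has compact support, then $R(T)\ge cn^{-4N/(4N+1)}$.*

*(c) If the shifts are fixed, then $\displaystyle\sup_{f\in\Sigma(\beta,L)}\int\{ET\hat f-f\}^2\ge c'h^{4N+1}$, where $c'>0$ may also depend on the shifts.*

No estimator of any kind has risk of smaller order than $n^{-2\beta/(2\beta+1)}$ on $\Sigma(\beta,L)$ (Stone, 1980). Combining this fact with Theorems 2.1 and 2.2 gives the exact rate.

**Corollary 2.1.** *Let $K$ be $C^{2N-1}$ with compact support. The infimum of $R(T)$ over $h\le1$ and proper $N$-point formulas is of exact order $n^{-2b/(2b+1)}$, where $b=\min(\beta,2N)$. In particular, the minimax rate is attainable if and only if $N\ge\beta/2$.*

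**Remark 2.1 : One point.** If $N=1$, (3) forces $Tu(x)=u(x+l_1h)$ almost everywhere. Thus no correction in the style of $\hat f\exp\{-h^2\hat f''/(2\hat f)\}$ can be proper, however many derivatives it uses. Skewing is necessary for any bias reduction by a proper formula.

**Remark 2.2 : Scope.** Properness is required for every smooth input density, and not only for estimates made with one kernel. Some such requirement is unavoidable when $m$ is unrestricted. For the Gaussian kernel, $\hat f$ and its first $2n-1$ derivatives at one point determine the whole sample. Theorem 2.2 makes no claim about formulas that return a density only on such special inputs.

### 2.3 Estimators Based on Tangent Lines

We return to the information that KPK use. Write $v=hu'$. A *tangent formula* is a formula (1) with $m=1$ in which $\Phi$ does not depend on $n$ or $h$, is continuous, and is positively homogeneous of degree one. Each of its arguments ranges over $\mathcal Z=\{(u,v):u\ge0\}$.

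Let med denote the median of three numbers. Split $u$ into a part $\alpha$ sent to the right and a part $\gamma$ sent to the left:

$$\alpha^0=\tfrac12(u+v/l),\qquad \alpha=\operatorname{med}(0,\alpha^0,u),\qquad \gamma=u-\alpha.$$

With $l=1$, our two-tangent formula is

$$Tu(x)=\alpha(x-h)+\gamma(x+h).\tag{4}$$

For three tangents, take $l>1$. We pool the two parts sent into the interval $[y,y+lh]$, and divide the pool between its endpoints:

$$W(y)=\alpha(y)+\gamma(y+lh),$$

$$A^0(y)=\frac{u(y)}2-\frac{3\{u(y+lh)-u(y)\}}{2l^2}+\frac{2v(y)+v(y+lh)}{2l},\qquad A=\operatorname{med}(0,A^0,W).$$

Here $A^0(y)$ estimates $f(y)/2$ by cubic Hermite interpolation. The three-tangent formula is

$$Tu(x)=A(x)+W(x-lh)-A(x-lh).\tag{5}$$

It uses the same six numbers as the estimator of KPK, but weights them differently. Both (4) and (5) are proper, since each step divides a nonnegative mass into nonnegative parts.

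**Theorem 2.3 (Highest order from tangents).** *Consider proper tangent formulas.*

*(a) With shifts $\pm l$, the highest order is $3$ if $l=1$, and $2$ otherwise. Order $3$ is attained by (4).*

*(b) With shifts $0,\pm l$ and $l>1$, the highest order is $5$ if $l^2=\mu_4=3$, and $4$ otherwise. In both cases it is attained by (5).*

The exceptional case includes the Gaussian kernel with $\lambda=1/4$.

Where $f$ is positive, the truncations have no asymptotic effect. Omitting them from (2), (4) or (5) gives a linear estimator, whose symmetric kernel we denote by $H$.

**Theorem 2.4 (Bias and variance).** *Let $T$ be given by (2), (4) or (5). Let $r\ge2$ be even, with $\int t^kH(t)\,dt=0$ for $0<k<r$. Suppose that $f$ is bounded, is $C^r$ near $x$, and has $f(x)>0$. If $h\to0$ and $nh/\log n\to\infty$, then*

$$ET\hat f(x)-f(x)=Bf^{(r)}(x)h^r+o(h^r),\qquad \operatorname{Var}T\hat f(x)=\frac{f(x)V}{nh}\{1+o(1)\},$$

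*where $B=\int t^rH(t)\,dt/r!$ and $V=\int H^2$. For (5) we may take $r=4$, with $B=(l^2+\mu_4-6)/24$. If $l^2=6-\mu_4$, we may take $r=6$.*

**Remark 2.3 : The barrier comes from zeros.** In (2), take shifts $\pm1$ and shares $S_1=P(hD)u$ and $S_2=u-S_1$, where $P$ is a Taylor polynomial of $\{1/M(s)-e^{-s}\}/(2\sinh s)$. Then $P(0)=1/2$, and $Pe^s+(1-P)e^{-s}$ agrees with $1/M$ to any prescribed order. For smooth enough $K$ and $f$, the proof of Theorem 2.4 shows that this proper two-point formula has bias of any prescribed order at points where $f>0$.

## 3. Numerical Results

We take the Gaussian kernel $\phi$. All figures are evaluations of closed forms, not simulations.

Table 1 gives the constants of Theorem 2.4. We compare them with those of the Gaussian-based kernel of the same order $r$ (Wand and Schucany, 1990), which takes negative values. Its constants $(B_0,2\sqrt\pi V_0)$ are $(-1/8,\,27/16)$ for $r=4$ and $(1/48,\,2265/1024)$ for $r=6$. The number $\rho=|B/B_0|^{1/r}V/V_0$ is the ratio of sample sizes needed for equal asymptotic mean squared error at the optimal bandwidths. Values below one favour the proper estimator.

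**Table 1.** Proper estimators with the Gaussian kernel.

| Estimator | Uniform order | $r$ | $B$ | $2\sqrt\pi V$ | $\rho$ |
|---|---|---|---|---|---|
| (4) | 3 | 4 | $-1/4$ | $\frac34+\frac74e^{-1}=1.394$ | 0.982 |
| (2), $N=2$ | 4 | 4 | $1/12$ | $\frac{53}{48}+\frac{359}{144}e^{-1}=2.021$ | 1.082 |
| (5), $l=\sqrt3$ | 5 | 6 | $7/120$ | $\frac{55}{12}-6e^{-3/4}+\frac{23}{12}e^{-3}=1.845$ | 0.990 |

Thus (4) and (5) lose nothing against the corresponding signed kernels.

To see the effect of a zero, take the bimodal density $f(x)=x^2\phi(x)$. Consider the error at $x=0$ as $n\to\infty$ and then $h\to0$. In units of $\phi(0)h^2$, it tends to $1$ for $\hat f$. It tends to $2e^{-1}=0.736$ for the exponentiated estimator of KPK with $\lambda=\infty$, and to $2e^{-3/2}=0.446$ for the two-term estimator of Cheng et al., both with $l=1$. The error of (5) with $l=\sqrt3$ is $O(h^5)$.

## Appendix : Proofs

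### A.1 Proof of Theorem 2.1

Write $\|Y\|=(EY^2)^{1/2}$. Consider a fixed finite linear combination

$$Y=\sum_{j,k}c_{jk}h^k\hat f^{(k)}(x+t_jh).$$

Say that $Y$ *reproduces* a finitely supported positive measure $\nu$ *below degree $r$* if

$$\sum_{j,k}c_{jk}(K*p)^{(k)}(t_j)=\int p\,d\nu$$

for all polynomials $p$ of degree less than $r$. In that case, uniformly over $x$ and $f\in\Sigma(\beta,L)$,

$$\Big\|Y-\int f(x+th)\,\nu(dt)\Big\|\le C\varepsilon,\qquad \|Y^-\|\le C\varepsilon,\tag{A.1}$$

where $\varepsilon=h^{\min(\beta,r)}+(nh)^{-1/2}$. To see this, recall that the members of $\Sigma(\beta,L)$ and their derivatives of order less than $\beta$ are uniformly bounded. The statistic $Y$ is a kernel estimator with a bounded, rapidly decreasing kernel, so its variance is $O\{(nh)^{-1}\}$. Taylor expansion of $f$ about $x$ bounds its bias. The second inequality follows from the first because $\int f(x+th)\,\nu(dt)\ge0$.

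In (2), $\bar S_j\ge0$ and $\sum_j\bar S_j=u$, so $T$ is proper. Since $K*p=M(D)p$, the share $S_j$ reproduces $w_j\delta_{-l_j}$ below degree $2N$. Also $0\le\bar S_j\le S_j^+$ and $\sum_j(S_j^+-\bar S_j)=\sum_jS_j^-$. Hence

$$\sum_j|\bar S_j-S_j|\le2\sum_jS_j^-.$$

By (A.1), $\|\bar S_j(x+l_jh)-w_jf(x)\|\le C\varepsilon$. Summing over $j$ proves the theorem. ∎

### A.2 Proofs of Lemma 2.1 and Theorem 2.2

**Proof of Lemma 2.1.** For a compactly supported density $u$, we have $Tu=\Phi(0)$ outside a compact set. Hence $\Phi(0)=0$.

For compactly supported $u\ge0$ of mass at most one, put $G(u)=\int Tu-\int u$. This functional is translation invariant, and it is additive for functions whose supports are far enough apart. Completing $u$ to a density with a remote bump shows that $G(u)$ is finite and depends only on $\int u$. Write $G(u)=g(\int u)$. The function $g$ is additive on $[0,1]$, satisfies $g(t)\ge-t$, and has $g(1)=0$. Therefore $g=0$, that is,

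$$\int Tu=\int u.\tag{A.2}$$

Both inequalities in (3) involve $u$ only on a bounded set, so we may assume that $u$ has compact support. Let $0\le\chi\le1$ be smooth and supported in the interior of $I$, and put $u_*=(1-\chi)u$. Then $Tu=Tu_*$ outside $U=\bigcup_j(I-l_jh)$. By (A.2) and $Tu_*\ge0$,

$$\int\chi u=\int_U(Tu-Tu_*)\le\int_UTu.$$

Letting $\chi$ increase to the indicator of the interior of $I$ gives the first inequality.

For the second, let $\chi=1$ near the closure of $\bigcup_j(I+l_jh)$. Then $\int_ITu=\int_IT(\chi u)\le\int\chi u$. Let $\chi$ decrease to the indicator of that closure. ∎

**Proof of Theorem 2.2(a).** Let $q(t)$ be a multiple of $\prod_j(t+l_j)$ whose largest coefficient has modulus one. Fix a smooth $0\le\eta\le1$ supported in $[-2,2]$ and equal to one on $[-1,1]$. Put

$$f_1(x)=c_0h^{2N}q(x/h)^2\eta(x).$$

The coefficients of $h^Nq(x/h)$ are bounded by one. So, for small $c_0=c_0(N,\beta,L)$, the function $f_1$ has mass at most $1/2$ and Hölder constant at most $L/2$.

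Take a fixed smooth, compactly supported density in $\Sigma(\beta,L/2)$, and translate it away from the points $-l_jh$. Adding a multiple of it to $f_1$ gives $f\in\Sigma(\beta,L)$ with $f(-l_jh)=0$ for all $j$.

Since $\mu_2=1$, the density $K$ has positive mass on $[-1,1]$. Equivalence of norms on polynomials of degree at most $N$ gives

$$E\hat f(0)\ge c_0h^{2N}\int_{-1}^1q^2K\ge c_1h^{2N},$$

with $c_1$ independent of the shifts. Apply the first inequality in (3) to $\hat f$ and take expectations. Divide by $|I|$ and shrink $I$ to the origin. Since $f$ is continuous and vanishes at each $-l_jh$,

$$c_1h^{2N}\le N\sup_x\{ET\hat f(x)-f(x)\}.$$

**Proof of (c).** Use the same $f$, and take $I=[-\delta h,\delta h]$. For small fixed $\delta$, we have $E\hat f\ge c_1h^{2N}/2$ on $I$, while $f\le C\delta^2h^{2N}$ on each $I-l_jh$. Hence

$$\sum_j\int_{I-l_jh}(ET\hat f-f)\ge ch^{2N+1}.$$

The Cauchy–Schwarz inequality gives (c).

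**Proof of (b).** The statistic $T\hat f(0)$ depends only on the observations in a set $U$ of length at most $Ch$. Replace every observation outside $U$ by a single symbol.

Fix $g_0,g_1\in\Sigma(\beta,L)$ with $g_0(0)>g_1(0)$. For $0\le\delta\le1$, put $f_\delta=\frac12(g_0+g_1)+\frac\delta2(g_0-g_1)$. Then $f_\delta\in\Sigma(\beta,L)$ and $|f_\delta-f_0|\le\delta f_0$.

Let $\omega=\int_Uf_0$, so that $\omega\le Ch$. The probabilities of the symbol under $f_\delta$ and $f_0$ differ by at most $\delta\min(\omega,1-\omega)$. The chi-squared divergence for one censored observation is therefore at most $2\delta^2\omega$.

With $\delta^2=\min\{1,(nh)^{-1}\}$, the divergence for $n$ observations is bounded. The two-point bound (Tsybakov, 2009, Theorem 2.2) gives $R(T)\ge c\delta^2$. Together with (a),

$$R(T)\ge c\,[h^{4N}+\min\{1,(nh)^{-1}\}].$$

Minimizing over $h$ proves (b). ∎

### A.3 Proof of Theorem 2.3

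**Step 1 : The orders are attained.** Let $\gamma^0=u-\alpha^0$ and $W^0(y)=\alpha^0(y)+\gamma^0(y+lh)$. Take $h=1$ and $u=K*p$. On $p=1,t,t^2,t^3,t^4$, the functional $2\alpha^0(0)$ takes the values

$$1,\quad 1/l,\quad 1,\quad 3/l,\quad \mu_4.$$

If $l=1$, it reproduces $\delta_1$ below degree $3$. If $l>1$, the variance $1-l^{-2}$ is positive, so it reproduces a two-point probability measure below degree $4$. If $l^2=\mu_4=3$, it reproduces $\frac23\delta_0+\frac13\delta_l$ below degree $5$. The same statements hold for $2\gamma^0$ after reflection.

Now $|\alpha-\alpha^0|=|\gamma-\gamma^0|\le(\alpha^0)^-+(\gamma^0)^-$. So (A.1) shows that (4) has order $3$, and that $\|W-W^0\|\le C\varepsilon$ with $r=4$ or $r=5$, as appropriate. For any $l$, the proper formula $\frac12\{u(x-lh)+u(x+lh)\}$ has order $2$.

For $p$ of degree at most four and $u=K*p$,

$$p=u-\tfrac12u''+\tfrac1{24}(6-\mu_4)u^{(4)}.\tag{A.3}$$

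Evaluating $A^0$ on $u=1,t,\dots,t^4$ gives

$$2A^0(0)=p(0)+\tfrac1{24}(l^2+\mu_4-6)p^{(4)}.\tag{A.4}$$

The functional $W^0-A^0$ is the reflection of $A^0$ about $l/2$. It therefore satisfies (A.4) with $p(l)$ in place of $p(0)$. Finally,

$$|A-A^0|\le(A^0)^-+(W^0-A^0)^-+|W-W^0|.$$

By (A.1), formula (5) has order $4$, and has order $5$ when $l^2=\mu_4=3$.

**Step 2 : The form of a proper tangent formula.** Take $h=1$ and write $z_k=(u_k,v_k)$. Shrinking $I$ in the second inequality of (3), and using continuity, gives

$$0\le\Phi(z_1,\dots,z_N)\le u_1+\dots+u_N.\tag{A.5}$$

Let $a$ be the spacing of the shifts. Let $(z_k)$ be a sequence with finitely many nonzero terms, each having $u_k>0$. Define

$$u(ka+t)=\chi_\delta(t)(u_k+v_kt)\quad\text{for }|t|\le\delta,$$

and $u=0$ elsewhere. Here $0\le\chi_\delta\le1$ is smooth, is supported in $[-\delta,\delta]$, and equals one for $|t|\le\delta-\delta^2$. Divide (A.2) by $2\delta$ and let $\delta\to0$. By (A.5), the transition zones contribute nothing, so

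$$\sum_k\Phi(z_{k+1},\dots,z_{k+N})=\sum_ku_k.\tag{A.6}$$

By continuity, this holds for all finitely supported sequences in $\mathcal Z$.

As usual for lattice conservation laws (see Hattori and Takesue, 1991), (A.6) yields a flux. For $N=2$, apply it to sequences of lengths one and two. With $P(z)=\Phi(0,z)$, this gives

$$\Phi(z_1,z_2)=u_1-P(z_1)+P(z_2),\qquad 0\le P(z)\le u.\tag{A.7}$$

For $N=3$, put $J(z_0,z_1)=\Phi(0,0,z_0)+\Phi(0,z_0,z_1)-u_0$. Sequences of lengths two and three give

$$\Phi(z_{-1},z_0,z_1)=u_0+J(z_0,z_1)-J(z_{-1},z_0),\qquad J(z_0,z_1)\ge-u_0.\tag{A.8}$$

**Step 3 : Reduction to polynomials.** Suppose that the formula has order $\beta$. Letting $n\to\infty$ and using Fatou's lemma gives $|T(E\hat f)-f|\le Ch^\beta$ on $\Sigma(\beta,L)$.

For a polynomial $p$, write $z_p=(K*p,(K*p)')$. Let $p_h\ge0$ be polynomials of bounded degree whose $k$th coefficients are $O\{\min(1,h^{k-d})\}$. Apply the last bound to $c_0h^dp_h(x/h)\eta(x)$, completed to a density by a remote bump. Homogeneity and the rapid decay of $K$ and $K'$ give, for fixed $t$,

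$$\Phi\big(\{z_{p_h}(t+l_j)+O(h^2)\}_{j\le N}\big)=p_h(t)+O(h^{\beta-d}).\tag{A.9}$$

Let $\mathcal C_d$ be the cone of nonnegative polynomials of degree at most $d$, for even $d$. If $\beta>d$, taking $p_h=p$ shows that the formula is *exact* on $\mathcal C_d$: with $h=1$, we have $T(K*p)=p$.

We shall use the following fact.

*Let $F$ be continuous and homogeneous of degree one on $\mathcal C_d$. Suppose that $F$ is invariant under translating $p$ by some $a\neq0$, and is constant along segments parallel to a polynomial $g$ of exact degree $d$. Then $F=0$.*

Indeed, $F$ is also constant along segments parallel to each $g(\cdot+ka)$. These translates span the polynomials of degree at most $d$, as successive differences show. So $F$ is constant on the interior of $\mathcal C_d$. Homogeneity makes the constant zero, and continuity extends this to the boundary.

**Step 4 : Two tangents.** Suppose that $\beta>2$. The linear function

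$$P^0(z)=\frac u2-\frac{1+l^2}{4l}\,v$$

makes the right side of (A.7) exact on quadratics. Exactness of the given formula then shows that $F(p)=(P-P^0)\{z_p(0)\}$ is invariant under translation by $2l$. It is also constant in the direction $g_2=t^2-1$, for which $K*g_2=t^2$. Hence $F=0$ on $\mathcal C_2$.

For $p=(t+b)^2$ we have $z_p(0)=(1+b^2,2b)$. Thus $P=P^0$ whenever $|v|\le u$. Nonnegativity of $P$ at $v=u>0$ forces $l=1$.

Now take $d=2$ and $p_h=t^2(1+ht)^2$. At the point $-1$, the arguments in (A.9) satisfy $u+v=4h+O(h^2)$ and $v\to-2$. So $|v|\le u$ there for small $h$, and (A.7) gives

$$\Phi\ge\tfrac12(u+v)=2h+O(h^2).$$

Since $p_h(0)=0$, (A.9) forces $\beta\le3$. This proves (a).

**Step 5 : Three tangents and $\beta>4$.** By (A.3), the linear flux

$$J^0=b_1(u_1-u_0)+b_2(v_0+v_1)$$

makes the right side of (A.8) exact on quartics, provided that

$$b_1l^2+2b_2l=-\tfrac12,\qquad \tfrac1{12}b_1l^4+\tfrac13b_2l^3=\tfrac1{24}(6-\mu_4).$$

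This system has a unique solution. Write $J(p)$ and $J^0(p)$ for the values at $(z_p(0),z_p(l))$, and define $g_4$ by $K*g_4=t^2(t-l)^2$. The difference $J-J^0$ is invariant under translation by $l$, and is constant in the direction $g_4$. Hence $J=J^0$ on $\mathcal C_4$.

We claim that $g_4(0)=0$. Otherwise, choose $b$ so that $g=g_2+bg_4$ has $g(0)>0$. Then $z_g(0)=0$ and $J^0(g)=J^0(g_2)=-1/2$. Let $\bar p=t^2+t^4$ and $p=\bar p+\delta g$. For small $\delta>0$ we have $p\in\mathcal C_4$, and $z_p(0)=z_{\bar p}(0)$. By (A.8) and exactness on $\bar p$,

$$\Phi\{z_{\bar p}(-l),z_{\bar p}(0),z_p(l)\}=\bar p(0)+J^0(p)-J^0(\bar p)=-\delta/2.$$

This contradicts $\Phi\ge0$, and proves the claim. By (A.3), $g_4(0)=6-\mu_4-l^2$. Therefore $l^2=6-\mu_4$.

The solution of the system is now $b_1=-3/(2l^2)$ and $b_2=1/(2l)$. Thus $J^0=A^0-\alpha^0$, and (A.4) gives

$$J(p)=\tfrac12p(0)-\alpha^0\{z_p(0)\},\qquad p\in\mathcal C_4.\tag{A.10}$$

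Apply the inequality $J\ge-u_0$ to $p=t^2(t+3/l)^2$. It gives $\mu_4\ge9/l^2$. With $\mu_4=6-l^2$, this says $(l^2-3)^2\le0$. Hence $l^2=\mu_4=3$.

**Step 6 : Order five cannot be exceeded.** Continue under the conclusions of Step 5. For $p=t^2(t+b)^2$ we have $z_p(0)=(3+b^2,6b)$. Positive multiples of these vectors cover all $z_0$ with $u_0>0$ and $|v_0|\le lu_0$. For each such $z_0$, (A.10) supplies a $z'$ with $J(z_0,z')=-\alpha^0(z_0)$.

For arbitrary $z_{-1},z_1,z_2$, (A.8) and $\Phi(z_{-1},z_0,z')\ge0$ give

$$\Phi(z_{-1},z_0,z_1)\ge J(z_0,z_1)+\alpha^0(z_0),\qquad \Phi(z_0,z_1,z_2)\ge-J(z_0,z_1).$$

The sum of these two values of $\Phi$ is therefore at least $\alpha^0(z_0)$.

Take $d=4$ and $p_h=t^2(t-l)^2(1+ht)^2$. At the origin, the arguments in (A.9) satisfy $\alpha^0=2lh+O(h^2)$ and $v_0\to-6l$. So $|v_0|\le lu_0$ for small $h$. Since $p_h(0)=p_h(l)=0$, adding (A.9) at $t=0$ and $t=l$ gives

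$$2lh+O(h^2)\le Ch^{\beta-4}.$$

Hence $\beta\le5$, which completes the proof of (b). ∎

### A.4 Proof of Theorem 2.4

The estimator equals its linear version when all the untruncated shares entering it are nonnegative. These are the $S_j$ for (2), and $\alpha^0,\gamma^0,A^0,W^0-A^0$ for (4) and (5). Each is a kernel estimator whose mean tends to a positive multiple of $f(x)$. By Bernstein's inequality, the probability that any of them is negative is at most $Ce^{-cnh}$.

Both versions of the estimator are bounded by $C/h$. Their mean squared difference is therefore at most $Ch^{-2}e^{-cnh}$, which is smaller than every power of $n^{-1}$. Since $h\ge n^{-1}$ eventually, the usual bias and variance expansions for the kernel $H$ apply to $T\hat f(x)$.

The value of $B$ for (5) follows from (A.4) and its reflection. When that value is zero, symmetry of $H$ also removes the fifth moment. ∎

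## References

Abramson, I.S. (1982) On bandwidth variation in kernel estimates: a square root law, *The Annals of Statistics*, 10, 1217–1223.

Boris, J.P. and Book, D.L. (1973) Flux-corrected transport I, *Journal of Computational Physics*, 11, 38–69.

Cheng, M.-Y., Choi, E., Fan, J. and Hall, P. (2000) Skewing methods for two-parameter locally parametric density estimation, *Bernoulli*, 6, 169–182.

Choi, E. and Hall, P. (1998) On bias reduction in local linear smoothing, *Biometrika*, 85, 333–345.

Gajek, L. (1986) On improving density estimators which are not bona fide functions, *The Annals of Statistics*, 14, 1612–1618.

Glad, I.K., Hjort, N.L. and Ushakov, N.G. (2003) Correction of density estimators that are not densities, *Scandinavian Journal of Statistics*, 30, 415–427.

Godunov, S.K. (1959) A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics, *Matematicheskii Sbornik*, 47, 271–306.

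Hall, P. and Minnotte, M.C. (2002) High order data sharpening for density estimation, *Journal of the Royal Statistical Society*, Ser. B, 64, 141–157.

Hattori, T. and Takesue, S. (1991) Additive conserved quantities in discrete-time lattice dynamical systems, *Physica D*, 49, 295–322.

Jones, M.C. and Foster, P.J. (1993) Generalized jackknifing and higher order kernels, *Journal of Nonparametric Statistics*, 3, 81–94.

Kim, C., Kim, W. and Park, B.U. (2003) Skewing and generalized jackknifing in kernel density estimation, *Communications in Statistics: Theory and Methods*, 32, 2153–2162.

Kim, C., Park, B.-U. and Kim, W. On bias reduction in kernel density estimation.

Liang, T. (2025) Distributional shrinkage I: universal denoiser beyond Tweedie's formula, arXiv:2511.09500.

Stone, C.J. (1980) Optimal rates of convergence for nonparametric estimators, *The Annals of Statistics*, 8, 1348–1360.

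Terrell, G.R. and Scott, D.W. (1980) On improving convergence rates for nonnegative kernel density estimators, *The Annals of Statistics*, 8, 1160–1163.

Tsybakov, A.B. (2009) *Introduction to Nonparametric Estimation*, Springer, New York.

Wand, M.P. and Schucany, W.R. (1990) Gaussian-based kernels, *Canadian Journal of Statistics*, 18, 197–204.

Zhang, X. and Shu, C.-W. (2010) On maximum-principle-satisfying high order schemes for scalar conservation laws, *Journal of Computational Physics*, 229, 3091–3120.
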